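\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{The price of outliers in sample path bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalization over very large loss classes can be certified by estimating the mass which lies far from the sample path. If a fraction $\alpha$ of the sample is discarded after inspection, the available bounds pay a penalty of order $\alpha\ln(1/\alpha)$. We show that this logarithm is not needed. For stationary processes with mixing time $\tau$ and arbitrary gauge functions, a penalty of order $\alpha\tau\ln(e\tau)$ suffices simultaneously for all choices of discarded points, and this order is optimal. As a consequence the maximal training loss can be replaced by a multiple of the average. For iid samples a symmetrized estimator $S$ reduces the penalty to order $\sqrt{\alpha S}$, which is again optimal, whereas for the Good-Turing estimator the logarithm is unavoidable.
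\end{abstract}

\section{Introduction}

A hypothesis which performs well near every training point can only fail on data far from the sample. The probability of such data is called the missing mass. Maurer \cite{M23} turns this observation into generalization bounds for dependent observations and very large loss classes. He estimates the missing mass by the frequency $G$ with which an observation is far from its predecessors.

These bounds contain the maximal training loss, so a single outlier can make them useless. The remedy in \cite{M23} is to discard a fraction $\alpha$ of the sample and to take a union bound over all ways of doing so. This costs the binary entropy $H(\alpha)\approx\alpha\ln(1/\alpha)$. A remark at the end of Appendix A.4 of that paper calls the penalty exaggerated in comparison with an ordinary empirical error, which would be $\alpha$. It leaves open whether the logarithm belongs to the problem or to the proof.

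There are reasons to expect that it belongs to the problem. A similar logarithm is necessary for agnostic sample compression \cite{HK18}, and is removed under the additional hypothesis of stability (\cite{BHMZ}, \cite{HK20}). The bounds for discarded constraints in \cite{CG} use convexity and depend on the number of variables. Data-dependent bounds with an average loss, as in \cite{KDLH}, use a partition fixed in advance. None of these structures is present here. The discarded set is arbitrary, neighborhoods overlap, and a single observation may account for almost all of the covered mass.

The bound on the missing mass of subsamples in \cite[Corollary 2.4]{M22} is also a union bound. More recently Feldman et al.\ \cite{FKRTT} estimate the mass of neighborhoods of a sample, as well as the missing mass inside a selected region, and Nakul et al.\ \cite{NMP} estimate nearest neighbor tail probabilities from dependent data. These results control mean squared errors and are not uniform over subsamples.

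We show that the penalty is linear in $\alpha$. For an iid sample of size $n$ the result says that, for any $\epsilon\in(0,1]$, with probability at least $1-\delta$ every set $B$ of discarded points satisfies
\begin{equation*}
M(B)\le(1+\epsilon)\,G(B)+C_\epsilon\,\frac{|B|+\ln(3/\delta)}{n-1}.
\end{equation*}
Here $M(B)$ is the mass missed by the remaining points, $G(B)$ is the estimator of \cite{M23} at the same radius, and $C_\epsilon$ depends only on $\epsilon$. No dimension or covering number appears, and the notion of proximity need not be symmetric or satisfy a triangle inequality.

A linear penalty can be integrated over the level sets of a loss function, which turns the maximum into an average. For instance, with probability at least $1-\delta$ all nonnegative $L$-Lipschitz functions on a bounded metric space $(\X,d)$ satisfy
\begin{equation*}
\E[f(X)]\le\frac{C_\epsilon}{n-1}\sum_{k=1}^nf(X_k)+\frac{2(1+\epsilon)L}{n-1}\sum_{k=2}^n\min_{i<k}d(X_k,X_i)+C_\epsilon L\,\mathrm{diam}(\X)\frac{\ln(4/\delta)}{n-1}.
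\end{equation*}

For a process with mixing time $\tau$ we determine the worst-case penalty to be of order $\alpha\tau\ln(e\tau)$, by matching upper and lower bounds. We also show that the answer depends on the estimator. Averaging $G$ over all orderings of an iid sample lowers the penalty further, while the Good-Turing estimator does need the logarithm.

\section{Notation and preliminaries}

We write $[m]=\{1,\dots,m\}$, and $\pi h$ for the integral of a function $h$ with respect to a measure $\pi$. The minimum of the empty set is $+\infty$ unless stated otherwise.

Let $(X_i)_{i\in\mathbb N}$ be a stationary process on a standard Borel space $\X$, with marginal distribution $\pi$, and let $X\sim\pi$ be independent of the process. For $\tau\in\mathbb N$ put
\begin{equation*}
\varphi(\tau)=\sup\left|\Pr\{X_k\in E\mid A\}-\pi(E)\right|,
\end{equation*}
where the supremum is over $k>\tau$, measurable $E\subseteq\X$, and events $A\in\sigma(X_1,\dots,X_{k-\tau})$ of positive probability. Up to a shift of $\tau$ by one this is the coefficient defined in \cite{M23}. It involves only one future coordinate and is therefore bounded by the classical $\varphi$-mixing coefficient. Since $\X$ is standard Borel, the conditional law of $X_k$ given $X_1,\dots,X_{k-\tau}$ is almost surely within total variation distance $\varphi(\tau)$ of $\pi$. For iid processes $\varphi(1)=0$. We observe $X_1,\dots,X_n$ with $n>\tau$ and always write $m=n-\tau$.

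A \emph{gauge} is a measurable function $g:\X\times\X\to[0,\infty]$. If $\F$ is a class of measurable functions $f:\X\to[0,\infty)$ and $\Phi:\F\times\X\to[0,\infty]$, then, following \cite{M23}, we call $(g,\Phi)$ a \emph{gauge pair} for $\F$ if
\begin{equation*}
f(y)\le g(y,x)+\Phi(f,x)\qquad\text{for all }f\in\F\text{ and }x,y\in\X.
\end{equation*}
We impose no condition on the zeros of $g$. For a radius $t>0$ let $C(x)=\{y:g(y,x)\le t\}$. We say that $x$ \emph{covers} the points of $C(x)$.

\section{Discarded points and the missing mass}

\begin{definition}
For $B\subseteq[m]$ the missing mass and its sequential estimator are
\begin{equation*}
M_t(B)=\pi\Big\{y:\min_{i\in[m]\setminus B}g(y,X_i)>t\Big\},\qquad
G_t(B)=\frac1m\sum_{k=1}^m\one\Big\{\min_{i\in[k]\setminus B}g(X_{k+\tau},X_i)>t\Big\}.
\end{equation*}
\end{definition}

These are the quantities of \cite{M23}. A discarded observation covers nothing, but it still serves as a test point. Our main result compares the two for all $2^m$ sets $B$ at once.

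\begin{theorem}\label{main}
Let $g$ be any gauge, $t>0$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and put
\begin{equation*}
\Lambda=\frac{480\tau}{\epsilon}\ln\frac{45\tau}{\epsilon}.
\end{equation*}
With probability at least $1-\delta$, for every $B\subseteq[m]$,
\begin{equation*}
M_t(B)\le(1+\epsilon)G_t(B)+\Lambda\frac{|B|}{m}+4\varphi(\tau)+\frac{240\,\tau\ln(3/\delta)}{\epsilon m}.
\end{equation*}
\end{theorem}

\textbf{Remark 1.} The choice $\epsilon=1$ gives the coefficient $2$ of \cite{M23}. The set $B$ and its cardinality may be chosen with full knowledge of the sample and of $\pi$.

\textbf{Remark 2.} In the discrete iid case, where $C(x)=\{x\}$, a linear penalty is easy to understand. The letters which occur more than a quarter as often as expected, and whose occurrences are all discarded, have total mass at most $4|B|/m$. What remains is the underestimated mass studied in \cite{Mou}. For general gauges the mass covered by an observation is unrelated to the frequency of that observation, and this argument fails.

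\textbf{Remark 3.} Theorem 3.2 of \cite{M23} is stated with the confidence term $e\ln(1/\delta)/m$, without a factor $\tau$. In that form it fails for large $\tau$. Repeat each of a sequence of fair coin tosses $\tau$ times and shift the result by a uniformly random phase. Then $\varphi(\tau)=0$. Take the discrete metric, $t=1/2$ and $n=2\tau$. With probability at least $1/4$ the path is constant, and then $G_t(\emptyset)=0$ and $M_t(\emptyset)=1/2$. For $\delta=1/5$ and $\tau\ge9$ the indicator of the unseen outcome violates the stated bound. The proof in \cite{M23} identifies conditioning on the whole past with conditioning on the delayed past. We do not use that theorem. Lemma \ref{mart} below repairs it at the cost of a factor $\tau$, and the union bound then gives a penalty of order $\tau H(\alpha)$. This is the benchmark for Theorem \ref{main}.

\bigskip
We need two lemmas, which are proved in Section \ref{lemmas}. The first is a standard exponential inequality, combined with a splitting of time into residue classes as in \cite{AD}.

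\begin{lemma}\label{mart}
Let $J\subset\mathbb N$ be finite and $c\in(0,1]$. For $k\in J$ let $h_k:\X\to[0,1]$ depend measurably on $X_1,\dots,X_{k-\tau}$. Put $R=\sum_{k\in J}\pi h_k$ and $\hat R=\sum_{k\in J}h_k(X_k)$. Then $\E e^Z\le1$ for each of
\begin{equation*}
\text{(a)}\ \ Z=\frac1\tau\cdot\frac{c}{1+c}\big(R-(1+c)\hat R-|J|\varphi(\tau)\big),\qquad
\text{(b)}\ \ Z=\frac1\tau\big(\hat R-2R-2|J|\varphi(\tau)\big).
\end{equation*}
If $J$ lies in one residue class modulo $\tau$, the factor $1/\tau$ can be omitted.
\end{lemma}

The second lemma spreads the mass of a set $W$ over the points which cover it, in such a way that no point is overloaded. It is a variant of Sinkhorn's matrix scaling \cite{SK}.

\begin{lemma}\label{scale}
Fix $\ell\ge1$. To every measurable $W\subseteq\X$ one can assign a measurable $a_W:\X\to(0,1]$ with the following properties. If
\begin{equation*}
\bar a_W(y)=\int a_W(x)\one\{y\in C(x)\}\,d\pi(x)\quad\text{and}\quad w_W=\frac{\ell}{1+\ell\bar a_W},
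\end{equation*}
then for all $x$
\begin{equation}\label{fix}
a_W(x)=1\Big/\max\Big\{1,\int_{W\cap C(x)}w_W\,d\pi\Big\}.
\end{equation}
If $W'\subseteq W$, then $a_{W'}\ge a_W$ and $w_{W'}\le w_W$. If $W$ depends measurably on a parameter, so does $a_W$.
\end{lemma}

By (\ref{fix}) and Fubini's theorem, for any measurable $u:\X\to[0,1]$ vanishing outside $W$,
\begin{equation}\label{load}
h(x)=a_W(x)\int_{C(x)}u\,w_W\,d\pi\quad\text{satisfies}\quad0\le h\le1,\quad\pi h=\int u\,\bar a_Ww_W\,d\pi\le\pi u.
\end{equation}

The idea of the proof is to describe only a part of $B$. We read the path and ask whether an index belongs to $B$ only if the observation is fully loaded, that is, if $a_W(X_k)<1$. Few of these questions have a negative answer, so the list of answers is cheap to describe. All other observations are treated as retained, and the resulting error is charged to $B$. Describing a set by the answers to adaptively chosen questions goes back to Kleitman and Winston \cite{KW}. The prior on the answers is used as in PAC-Bayesian bounds \cite{McA}, and the potential in Step 2 is that of exponential weights \cite{CBL}.

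\begin{proof}[Proof of Theorem \ref{main}]
Write $\varphi=\varphi(\tau)$ and set
\begin{equation*}
c=\frac{\epsilon}{14},\qquad\theta=\frac{c^2}{10\tau^2},\qquad\kappa=\ln\frac1\theta,\qquad\ell=\Big\lfloor\frac{cm}{\tau}\Big\rfloor,\qquad m_0=m-\ell\tau.
\end{equation*}
If $\ell=0$, the last term of the claimed bound exceeds one. So assume $\ell\ge1$. Then $m/\ell\le2\tau/c$ and $m_0\ge(1-c)m$. Note also that $5\le\kappa\le2\ln(45\tau/\epsilon)$.

\medskip\noindent\emph{Step 1. Reading the path.}
Given $B$, we define decreasing sequences of sets $V_k\subseteq W_k$. We abbreviate $a_k=a_{W_k}$ and $w_k=w_{W_k}$, using Lemma \ref{scale} with the above $\ell$. Let $V_k=W_k=\X$ for $k\le0$. For $k=1,\dots,m_0$ there are three cases.
\begin{itemize}
\item If $a_{k-\tau}(X_k)=1$, then $k$ is \emph{skipped}. Put $V_k=V_{k-1}\setminus C(X_k)$ and $W_k=W_{k-1}$.
\item If $a_{k-\tau}(X_k)<1$ and $k\notin B$, then $k$ is \emph{accepted}. Put $V_k=V_{k-1}\setminus C(X_k)$ and $W_k=W_{k-1}\setminus C(X_k)$.
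\item If $a_{k-\tau}(X_k)<1$ and $k\in B$, then $k$ is \emph{rejected}. Both sets stay unchanged.
\end{itemize}
Let $A$ be the number of accepted indices. We write $V=V_{m_0}$ and $W=W_{m_0}$, and $a,\bar a,w$ for the functions assigned to $W$. For fixed $B$ the sets $V_k$ and $W_k$ depend only on $X_1,\dots,X_k$.

\medskip\noindent\emph{Step 2. Three inequalities for fixed $B$.}
We define three variables $Z_r(B)$ with $\E e^{Z_r(B)}\le1$, and record what follows if all three are at most some $s\ge1$. Put
\begin{equation*}
\Gamma=mG_t(B)+m\varphi+\tau s/c.
\end{equation*}

Let $Z_1$ be given by Lemma \ref{mart} (a), where $h_{k+\tau}$ is the indicator of $V_k$, for $k\in[m_0]$. No $X_i$ with $i\in[k]\setminus B$ covers a point of $V_k$, so $\hat R\le mG_t(B)$. Thus $Z_1\le s$ implies
\begin{equation}\label{one}
\sum_{k=1}^{m_0}\pi(V_k)\le(1+c)\Gamma.
\end{equation}

Let $Z_2$ be given by Lemma \ref{mart} (b) with
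\begin{equation*}
h_k(x)=a_{k-\tau}(x)\int_{V_{k-\tau}\cap C(x)}w_{k-\tau}\,d\pi,\qquad k\in[m_0],
\end{equation*}
and write $v_k=h_k(X_k)$. By (\ref{load}) we have $0\le h_k\le1$ and $\pi h_k\le\pi(V_{k-\tau})$. So $Z_2\le s$ and (\ref{one}) imply
\begin{equation}\label{two}
\sum_{k=1}^{m_0}v_k\le2\tau+2(1+c)\Gamma+2m\varphi+\tau s\le5\Gamma.
\end{equation}

The third variable uses the observations $X_{m_0+j\tau}$ with $j\in[\ell]$. Define functions of $y$ by
\begin{equation*}
\xi_j(y)=a(X_{m_0+j\tau})\one\{y\in C(X_{m_0+j\tau})\},\qquad
\sigma_j=\sum_{i=1}^j\Big(\frac{\bar a}{4}-\xi_i\Big),\qquad
u_j=\frac{\theta e^{\sigma_j}}{1+\theta e^{\sigma_j}},
\end{equation*}
with $\sigma_0=0$. Let $Z_3$ be given by Lemma \ref{mart} (a), with constant $1$ in place of $c$ and without the factor $1/\tau$, for
\begin{equation*}
h_{m_0+j\tau}(x)=a(x)\int_{(W\setminus V)\cap C(x)}u_{j-1}w\,d\pi,\qquad j\in[\ell].
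\end{equation*}
By (\ref{load}), the inequality $Z_3\le s$ says that
\begin{equation*}
\sum_{j=1}^\ell\int_{W\setminus V}u_{j-1}(\bar a-2\xi_j)\,w\,d\pi\le\ell\varphi+2s.
\end{equation*}
Since $\bar a$ and $\xi_j$ take values in $[0,1]$, we have $e^{\bar a/4-\xi_j}-1\le(e^{1/4}-1)\bar a-(1-e^{-1})\xi_j\le\frac5{16}(\bar a-2\xi_j)$. Hence
\begin{equation*}
\ln\frac{1+\theta e^{\sigma_j}}{1+\theta e^{\sigma_{j-1}}}=\ln\Big(1+u_{j-1}\big(e^{\bar a/4-\xi_j}-1\big)\Big)\le\frac5{16}u_{j-1}(\bar a-2\xi_j).
\end{equation*}
Summing over $j$ and integrating gives
\begin{equation}\label{three}
\int_{W\setminus V}\ln(1+\theta e^{\sigma_\ell})\,w\,d\pi\le\theta\int_{W\setminus V}w\,d\pi+\frac5{16}(\ell\varphi+2s).
\end{equation}

\medskip\noindent\emph{Step 3. Uniformity in $B$.}
Let $\tilde B$ contain each index of $[m]$ with probability $\theta$, independently of the other indices and of the path. By Markov's inequality, with probability at least $1-\delta$ in the path,
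\begin{equation*}
\E_{\tilde B}\sum_{r=1}^3e^{Z_r(\tilde B)}\le\frac3\delta.
\end{equation*}
Fix such a path and an arbitrary $B\subseteq[m]$. Suppose that $\tilde B$ agrees with $B$ on the indices which are accepted or rejected for $B$. By induction on $k$ it then produces the same sets $V_k$ and $W_k$, so $Z_r(\tilde B)=Z_r(B)$. This agreement has probability at least $(1-\theta)^A\theta^{|B|}\ge e^{-2\theta A-\kappa|B|}$. Therefore (\ref{one}), (\ref{two}) and (\ref{three}) hold with
\begin{equation*}
s=\ln(3/\delta)+\kappa|B|+2\theta A.
\end{equation*}
The rest of the proof is deterministic.

\medskip\noindent\emph{Step 4. Few indices are accepted.}
For $y\notin V$ let $k(y)$ be the first $k$ with $y\notin V_k$. Let $E$ be the set of those $y\notin V$ for which $k(y)$ is skipped, and put $w^*(y)=w_{k(y)-\tau}(y)$ on $E$. For skipped $k$ we have $a_{k-\tau}(X_k)=1$, and $k(y)=k$ implies $y\in V_{k-\tau}\cap C(X_k)$. Hence
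\begin{equation}\label{I}
I:=\int_Ew^*\,d\pi\le\sum_{k\text{ skipped}}v_k\le5\Gamma.
\end{equation}
If $y\in W_j\setminus V_j$, then $k(y)\le j$, and $k(y)$ is neither rejected nor accepted. With the monotonicity in Lemma \ref{scale} this shows that
\begin{equation}\label{mono}
W_j\setminus V_j\subseteq E\quad\text{and}\quad w_j\le w^*\text{ on }W_j\setminus V_j.
\end{equation}
If $k$ is accepted, then (\ref{fix}) and (\ref{mono}) give
\begin{equation*}
1=a_{k-\tau}(X_k)\int_{W_{k-\tau}\cap C(X_k)}w_{k-\tau}\,d\pi\le v_k+\int_{E\cap W_{k-\tau}\cap C(X_k)}w^*\,d\pi.
\end{equation*}
A point $y$ lies in $W_{k-\tau}\cap C(X_k)$ for at most $\tau$ accepted indices $k$. Indeed, if $k_1$ is the first of them, then $y\notin W_{k_1}$, so all of them satisfy $k-\tau<k_1$. Summing over the accepted indices and using (\ref{I}) and (\ref{two}),
\begin{equation*}
A\le\sum_{k\text{ accepted}}v_k+\tau I\le\tau\sum_{k=1}^{m_0}v_k\le5\tau\Gamma.
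\end{equation*}
Let $\Pi=\tau(\ln(3/\delta)+\kappa|B|)/c$. By the choice of $\theta$ we conclude that
\begin{equation}\label{self}
\frac{\tau s}{c}\le\Pi+c\Gamma,\qquad\text{and hence}\qquad\Gamma\le\frac{mG_t(B)+m\varphi+\Pi}{1-c}.
\end{equation}

\medskip\noindent\emph{Step 5. The error due to skipping.}
Let $U$ be the set of points not covered by any $X_i$ with $i\in[m]\setminus B$, so that $M_t(B)=\pi(U)$. Accepted indices are not in $B$, so $U\subseteq W$. Put $U'=U\setminus V\subseteq W\setminus V$.

For $y\in U'$ the index $k(y)$ is skipped, and it belongs to $B$ because $X_{k(y)}$ covers $y$. For skipped $k$ we have $a(X_k)\ge a_{k-\tau}(X_k)=1$, so $\int_{W\cap C(X_k)}w\,d\pi\le1$ by (\ref{fix}). Similarly $\xi_j$ vanishes on $U$ unless $m_0+j\tau\in B$, and $\int_W\xi_jw\,d\pi\le1$. Therefore
\begin{equation*}
\int_{U'}w\,d\pi\le|B|\qquad\text{and}\qquad\sum_{j=1}^\ell\int_{U'}\xi_jw\,d\pi\le|B|.
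\end{equation*}
Since $\sigma_\ell\le\kappa+\ln(1+\theta e^{\sigma_\ell})$, we have pointwise
\begin{equation*}
\ell=(1+\ell\bar a)w=\Big(1+4\sum_j\xi_j+4\sigma_\ell\Big)w\le\Big(1+4\kappa+4\sum_j\xi_j+4\ln(1+\theta e^{\sigma_\ell})\Big)w.
\end{equation*}
Integrate this over $U'$ and use (\ref{three}), (\ref{mono}), (\ref{I}) and $\kappa\ge5$ to get
\begin{equation*}
\ell\pi(U')\le5\kappa|B|+20\theta\Gamma+\tfrac54\ell\varphi+\tfrac52s.
\end{equation*}
Multiplying by $m/\ell\le2\tau/c$ and using (\ref{self}),
\begin{equation*}
m\pi(U')\le10\Pi+4c\Gamma+\tfrac54m\varphi+5(\Pi+c\Gamma).
\end{equation*}
On the other hand (\ref{one}) gives $m\pi(V)\le(1+c)\Gamma/(1-c)\le(1+3c)\Gamma$. Adding the two bounds,
\begin{equation*}
mM_t(B)\le(1+12c)\Gamma+15\Pi+\tfrac54m\varphi\le(1+\epsilon)mG_t(B)+4m\varphi+17\Pi,
\end{equation*}
where we used (\ref{self}) and $(1+12c)/(1-c)\le1+14c=1+\epsilon\le2$. Substituting the values of $\Pi$ and $c$ and the upper bound on $\kappa$ proves the theorem.
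\end{proof}

\section{Gauge pairs and average losses}

We now return to generalization. The first two parts of the following corollary are the bounds of \cite{M23} with a linear penalty. In the third part the discarded set has disappeared, and there is no maximum over the sample.

\begin{corollary}\label{gen}
Let $(g,\Phi)$ be a gauge pair for $\F$, let $\epsilon,\delta,\Lambda$ be as in Theorem \ref{main}, and put $\Delta=4\varphi(\tau)+480\tau\ln(4/\delta)/(\epsilon m)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\F$ and all $B\subsetneq[m]$.

(i) For fixed $t>0$,
\begin{equation*}
\pi\Big\{f>\max_{i\in[m]\setminus B}\Phi(f,X_i)+t\Big\}\le(1+\epsilon)G_t(B)+\Lambda\frac{|B|}m+\Delta.
\end{equation*}

(ii) If $g\le b$ for a constant $b>0$, then, with empty minima read as $b$,
\begin{equation*}
\E[f(X)]\le\max_{i\in[m]\setminus B}\Phi(f,X_i)+\frac{1+\epsilon}m\sum_{k=1}^m\min_{i\in[k]\setminus B}g(X_{k+\tau},X_i)+b\Big(\Lambda\frac{|B|}m+\Delta\Big).
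\end{equation*}

(iii) Under the same condition,
\begin{equation*}
\E[f(X)]\le\frac{2\Lambda}m\sum_{i=1}^m\Phi(f,X_i)+\frac{2(1+\epsilon)}m\sum_{k=1}^m\min_{i\in[k]}\max\{\Phi(f,X_i),g(X_{k+\tau},X_i)\}+2b\Delta.
\end{equation*}
\end{corollary}

\begin{proof}
We have $f(y)\le\max_{i\in[m]\setminus B}\Phi(f,X_i)+\min_{i\in[m]\setminus B}g(y,X_i)$. So the left hand side of (i) is at most $M_t(B)$, and (i) follows from Theorem \ref{main}. For the other parts let
\begin{equation*}
Y_t=\frac{\epsilon m}{240\tau}\max_{B\subseteq[m]}\Big(M_t(B)-(1+\epsilon)G_t(B)-\Lambda\frac{|B|}m-4\varphi(\tau)\Big).
\end{equation*}
The theorem says that $\Pr\{Y_t>\ln3+u\}\le e^{-u}$ for $u>0$, whence $\E e^{Y_t/2}\le2\sqrt3<4$. By the inequalities of Jensen and Markov, $\int_0^bY_t\,dt\le2b\ln(4/\delta)$ with probability at least $1-\delta$. On this event every measurable family of sets $B_t\subseteq[m]$ satisfies
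\begin{equation}\label{int}
\int_0^bM_t(B_t)\,dt\le\int_0^b\Big((1+\epsilon)G_t(B_t)+\Lambda\frac{|B_t|}m\Big)dt+b\Delta.
\end{equation}
The constant family $B_t=B$ gives (ii).

For (iii) take $B_t=\{i\in[m]:\Phi(f,X_i)>t\}$. Then $\pi\{f>2t\}\le M_t(B_t)$, so $\E[f(X)]\le2\int_0^\infty M_t(B_t)\,dt$. For $t\ge b$ we have $M_t(B_t)=\one\{B_t=[m]\}\le|B_t|/m$, so both integrals in (\ref{int}) can be extended to infinity. Finally $\int_0^\infty|B_t|\,dt=\sum_i\Phi(f,X_i)$, and the $k$-th indicator in $G_t(B_t)$ equals one exactly when $t<\min_{i\in[k]}\max\{\Phi(f,X_i),g(X_{k+\tau},X_i)\}$.
\end{proof}

\textbf{Lipschitz functions.} Here $g=Ld$ and $\Phi(f,x)=f(x)$. The inner maximum in (iii) is at most $f(X_{k+\tau})+Ld(X_{k+\tau},X_i)$. For iid samples this gives the second inequality of the introduction.

\textbf{Smooth functions.} If $f\ge0$ is defined on a separable Hilbert space and has a $\gamma$-Lipschitz gradient, then $\|f'(x)\|^2\le2\gamma f(x)$, which implies $f(y)\le2f(x)+\gamma\|y-x\|^2$ (compare \cite[Lemma 4.1]{M23}). For data in a bounded set $\X$, part (iii) therefore gives
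\begin{equation*}
\E[f(X)]\le\frac{4\Lambda+16}m\sum_{k=1}^nf(X_k)+\frac{4(1+\epsilon)\gamma}m\sum_{k=1}^m\min_{i\in[k]}\|X_{k+\tau}-X_i\|^2+2\gamma\,\mathrm{diam}(\X)^2\Delta.
\end{equation*}

\textbf{Unconstrained classifiers.} Let $\F$ consist of the 0-1 losses of all measurable classifiers on a metric space. Put $g(y,x)=0$ if the labeled examples $x$ and $y$ have equal labels and inputs within distance $r$, and $g(y,x)=\infty$ otherwise. Let $\Phi(f,x)=\sup\{f(y):g(y,x)=0\}$. For a given classifier let $B$ be the set of training examples at which it fails to predict the observed label throughout the ball of radius $r$. Part (i) with $t=1/2$ bounds its error probability by $(1+\epsilon)G_t(B)+\Delta$ plus $\Lambda$ times its robust training error $|B|/m$.

\section{Symmetrization}

The order of an iid sample $X_1,\dots,X_m$ carries no information, so it is natural to average over it. Let $N_k(B)$ be the number of indices $i\in[m]\setminus B$, $i\ne k$, for which $X_i$ covers $X_k$. In a uniformly random order, $k$ precedes all of these with probability $1/(1+N_k(B))$. This leads to the estimator
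\begin{equation*}
S_t(B)=\frac1m\sum_{k=1}^m\frac1{1+N_k(B)}.
\end{equation*}

\begin{theorem}\label{sym}
Let $X_1,\dots,X_m$ be iid with $m\ge4$, let $g$ be any gauge, $t>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for every $B\subseteq[m]$,
\begin{equation*}
M_t(B)\le12\,S_t(B)+27\sqrt{S_t(B)\frac{|B|}m}+\frac{4\ln(1/\delta)}m.
\end{equation*}
\end{theorem}

The proof is in Section \ref{symproof}. The first two terms add up to at most $|B|/m+195\,S_t(B)$, so with this estimator the penalty can be taken to be exactly the discarded fraction. They also add up to at most $39\sqrt{S_t(B)}$. A subsample with a small value of $S_t$ therefore has a small missing mass, however many points were discarded to obtain it.

\section{Lower bounds}

In this section $g$ is the metric of a finite space, with values in $\{0,1,2\}$, and $t=1$. The space and the process may depend on $n$. The proofs are in Section \ref{lowproof}.

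Fix $K>1$, $\tau$ and $\alpha$. We call a number $p$ an \emph{admissible penalty} if there is a constant $K'$ with the following property. For all $n>\tau$, all $\delta\in(0,1)$ and every stationary process with $\varphi(\tau)=0$ on such a space, with probability at least $1-\delta$,
\begin{equation*}
M_t(B)\le KG_t(B)+p+K'\frac{\ln(3/\delta)}m\qquad\text{whenever }|B|\le\alpha m.
\end{equation*}
By Theorem \ref{main} with $\epsilon=\min\{1,K-1\}$, the penalty $\Lambda\alpha$ is admissible.

\begin{theorem}\label{low}
Let $0<\alpha\le\tau^{-3}$. Every admissible penalty satisfies $p\ge\alpha/(10^4K)$. If $\tau\ge(24K)^2$, it also satisfies $p\ge\alpha\tau\ln(\tau)/12$. Consequently the infimum of the admissible penalties equals $\alpha\tau\ln(e\tau)$ up to factors depending only on $K$.
\end{theorem}

We next compare the estimators on iid samples. The Good-Turing estimator for the retained points is $GT_t(B)=|\{k\in[m]:N_k(B)=0\}|/m$.

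\begin{proposition}\label{ex}
Fix $\alpha,\gamma\in(0,1]$. In each of the following cases there are spaces and iid samples with the stated property.

(i) For fixed $\tau$ and sufficiently large $n$, with probability at least $1/2$ some $B$ with $|B|\le\alpha m$ satisfies $G_t(B)\le\gamma$, $S_t(B)\le\gamma$ and $M_t(B)\ge\sqrt{\alpha\gamma}/50$.

(ii) For $\tau=1$ and $n\ge2$, with probability at least $1/2$ some $B$ with $|B|\le\alpha m$ satisfies $G_t(B)=0$ and $M_t(B)\ge\alpha/(3072\lceil\log_2n\rceil^2)$.

(iii) For $\alpha<1$ there is a choice of $B$ such that, in probability as $m\to\infty$, we have $GT_t(B)=|B|/m\to\alpha$ and $M_t(B)\to\alpha\ln(e/\alpha)$.
\end{proposition}

Part (i) shows that the square root term in Theorem \ref{sym} is optimal up to a constant. By part (ii) that theorem has no analogue for the sequential estimator. Part (iii) shows that the penalty $\alpha\ln(1/\alpha)$ is real for the Good-Turing estimator. The upward bias of $G_t$, noted as a drawback in \cite{M23}, thus has a benefit when points are discarded.

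\section{Conclusion and limitations}

For bounds based on the distance to the sample path we have shown that
\begin{itemize}
\item discarding a fraction $\alpha$ of the sample has a worst-case cost of order $\alpha\tau\ln(e\tau)$,
\item a multiple of the average training loss can replace the maximum, and
\item for iid samples symmetrization lowers the cost to order $\sqrt{\alpha S_t(B)}$.
\end{itemize}
The results have the following limitations.
\begin{itemize}
\item The numerical constants are large, and the coefficient of the average loss is not one.
\item When $G_t(B)$ is much smaller than $\alpha$, a factor of order $\ln^2n$ remains between Theorem \ref{main} and Proposition \ref{ex} (ii).
\item Theorem \ref{low} concerns the one-coordinate mixing coefficient of \cite{M23}. We do not know whether the factor $\ln\tau$ is needed when $\tau$ is a mixing time for the entire future.
\end{itemize}

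\appendix

\section{Remaining proofs}

\subsection{The two lemmas}\label{lemmas}

\begin{proof}[Proof of Lemma \ref{mart}]
For $u\in[0,1]$ convexity gives $e^{-cu}\le1-cu/(1+c)$ and $e^u\le1+2u$. Conditionally on $X_1,\dots,X_{k-\tau}$, the mean of $h_k(X_k)$ is within $\varphi(\tau)$ of $\pi h_k$. Hence both
\begin{equation*}
\exp\Big(\frac c{1+c}\big(\pi h_k-\varphi(\tau)\big)-ch_k(X_k)\Big)\quad\text{and}\quad\exp\big(h_k(X_k)-2\pi h_k-2\varphi(\tau)\big)
\end{equation*}
have conditional mean at most one. Within a residue class modulo $\tau$, the factors belonging to earlier indices are determined by $X_1,\dots,X_{k-\tau}$. So the product over a residue class has mean at most one, which is the last assertion. In general $Z$ is the average of the $\tau$ exponents belonging to the residue classes, and Jensen's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{scale}]
For measurable $a:\X\to[0,1]$ let $\bar a(y)=\int a(x)\one\{y\in C(x)\}\,d\pi(x)$ and
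\begin{equation*}
(T_Wa)(x)=1\Big/\max\Big\{1,\int_{W\cap C(x)}\frac{\ell}{1+\ell\bar a}\,d\pi\Big\}\in[1/\ell,1].
\end{equation*}
This is nondecreasing in $a$ and nonincreasing in $W$. Since $T_W1\le1$, the iterates $T_W^j1$ decrease pointwise to a limit $a_W$, which is a fixed point by dominated convergence. For $W'\subseteq W$ induction gives $T_{W'}^j1\ge T_W^j1$, so $a_{W'}\ge a_W$ and $w_{W'}\le w_W$. Joint measurability in $x$ and a parameter is preserved by each iteration and by the limit.
\end{proof}

\subsection{Proof of Theorem \ref{sym}}\label{symproof}

Fix an integer $1\le\ell\le m/2$ and let $\nu=m-\ell$. For $B'\subseteq[\ell]$ define
\begin{equation*}
V_k=\X\setminus\bigcup_{i\in[k]\setminus B'}C(X_i),\qquad p_k=\pi(V_{k-1}\cap C(X_k)),\qquad h_{B'}(y)=\frac1\ell\sum_{k=1}^\ell\one\{y\in V_k\}.
\end{equation*}
The number $p_k$ depends on $B'$ only through $B'\cap[k-1]$. We can therefore generate a random $B'$ sequentially, leaving out the index $k$ with probability $\exp(-\nu kp_k/(8\ell))$. Its law $q$ depends only on $X_1,\dots,X_\ell$. For $0\le h\le1$ we have $\pi e^{-h}\le\exp(-\frac58\pi h)$. By independence,
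\begin{equation*}
Z=\ln\sum_{B'}q(B')\exp\Big(\frac58\nu\,\pi h_{B'}-\sum_{j=\ell+1}^mh_{B'}(X_j)\Big)\quad\text{satisfies}\quad\E e^Z\le1.
\end{equation*}

Given $B$, construct $B'$ sequentially by including $k\in[\ell]$ if and only if $k\in B$ and $p_k\ge1/\nu$. Write $h=h_{B'}$. A point which is missed by $[m]\setminus B$ but does not belong to $V_\ell$ lies in $V_{k-1}\cap C(X_k)$ for some $k\in(B\cap[\ell])\setminus B'$. Hence
\begin{equation}\label{loss}
M_t(B)\le\pi h+|B\cap[\ell]|/\nu.
\end{equation}
Summation by parts gives
\begin{equation*}
\sum_{k\in[\ell]\setminus B'}kp_k=\sum_{k=1}^\ell k\big(\pi(V_{k-1})-\pi(V_k)\big)\le1+\ell\,\pi h.
\end{equation*}
Each $k\in B'$ is included with probability at least $1-e^{-k/(8\ell)}\ge k/(9\ell)$. Thus
\begin{equation*}
\ln\frac1{q(B')}\le\frac\nu8\Big(\pi h+\frac1\ell\Big)+\sum_{k\in B\cap[\ell]}\ln\frac{9\ell}k.
\end{equation*}
Keep only the term of $B'$ in the definition of $Z$, solve for $\pi h$, and use (\ref{loss}) and $9\sqrt e\le15$. This gives
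\begin{equation}\label{perm}
M_t(B)\le\frac2\nu\sum_{j=\ell+1}^mh(X_j)+\frac1{4\ell}+\frac2\nu\Big(\sum_{k\in B\cap[\ell]}\ln\frac{15\ell}k+Z\Big).
\end{equation}

We apply (\ref{perm}) to every permutation of the sample, with $B$ permuted accordingly, and average. Write $\alpha=|B|/m$ and $S=S_t(B)$. Because $B'\subseteq B$, the quantity $\ell h(X_j)$ is at most the number of other observations which precede all of the $N_j(B)$ retained observations covering $X_j$. In a random order this number has mean $m/(1+N_j(B))-1$. So the first two terms of (\ref{perm}) average to at most $2mS/\ell$. The sum of logarithms averages to $\alpha\sum_{k\le\ell}\ln(15\ell/k)\le\alpha\ell\ln(15e)\le15\alpha\ell/4$. The average $\bar Z$ of $Z$ does not depend on $B$, and $\E e^{\bar Z}\le1$ by Jensen's inequality. Since $\nu\ge m/2$, with probability at least $1-\delta'$ every $B$ satisfies
\begin{equation*}
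M_t(B)\le\frac{2m}\ell S+\frac{15\ell}m\alpha+\frac{4\ln(1/\delta')}m.
\end{equation*}

Now take a union bound over $\ell=\lfloor2^{-r}m\rfloor$ and $\delta'=2^{-r}\delta$, for the integers $r$ with $2\le2^r\le m$. We have $m/\ell\le2^{r+1}$, and $4r\ln(2)/m\le2^{r+1}S$ because $S\ge1/m$. With probability at least $1-\delta$, therefore, for all such $r$ and all $B$,
\begin{equation*}
M_t(B)\le6\cdot2^rS+15\cdot2^{-r}\alpha+\frac{4\ln(1/\delta)}m.
\end{equation*}
Choose the smallest $r\ge1$ with $2^r\ge\sqrt{\alpha/S}$. It satisfies $2^r\le2\max\{1,\sqrt{\alpha/S}\}\le2\sqrt m\le m$, and it gives the claimed inequality. \qed

\subsection{The lower bounds}\label{lowproof}

Except in Proposition \ref{ex} (iii), the space consists of \emph{inner points} and \emph{leaves}. Any two distinct inner points are at distance $1$. A leaf is at distance $1$ from the inner points to which it is \emph{attached}, and at distance $2$ from all other points. This defines a metric. We repeatedly use that the numbers of empty and of singly occupied cells in an iid sample of size $n$ have variance $O(n)$, since changing one observation changes them by at most two.

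\begin{proof}[Proof of Proposition \ref{ex}]
(i) Let $T=\lfloor n\sqrt{\alpha\gamma}/16\rfloor$ and $D=\sqrt{\alpha/\gamma}$. Take inner points $z_0,\dots,z_T$ and leaves $y_1,\dots,y_T$, with $y_j$ attached to $z_j$. For $j\ge1$ put $\pi(y_j)=1/n$ and $\pi(z_j)=D/n$. The remaining mass, which is at least $1/2$, goes to $z_0$. Call $j\in[T]$ absent if $y_j$ does not occur among $X_1,\dots,X_n$, and let $B$ consist of the positions in $[m]$ of the $z_j$ with absent $j$.

The leaves with absent $j$ are not covered. Their number divided by $T$ tends to $1/e$ in probability, so $M_t(B)\ge\sqrt{\alpha\gamma}/50$ with probability tending to one. Also $\E|B|\le TD\le\alpha n/16$.

Every inner point is covered by $z_0$, which is never discarded. An observed leaf $y_j$ is covered by $z_j$, which is then not discarded either. Hence
\begin{equation*}
\E[mG_t(B)]\le\sum_{k\ge1}\Big(2^{-k}+\frac Tn\Big(1-\frac Dn\Big)^k\Big)\le1+\frac TD.
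\end{equation*}
If $N$ is binomial with parameters $m-1$ and $q$, then $\E[1/(1+N)]\le1/(mq)$. The same reasoning therefore gives $\E[mS_t(B)]\le2+T/D$. Since $T/D\le\gamma n/16$, Markov's inequality shows that each of the events $|B|>\alpha m$, $G_t(B)>\gamma$ and $S_t(B)>\gamma$ has probability at most $1/16+o(1)$.

\medskip
(ii) Let $J=\lceil\log_2n\rceil$, $\rho=\alpha/(16(J+1))$ and $\beta=\rho/(48J)$. The leaves are the elements of $[2^J]$, and they share the mass $\beta$ equally. For $j=0,\dots,J$ there is one inner point for each dyadic subinterval of $[2^J]$ of relative length $2^{-j}$. It has mass $\rho2^{-j}$, and the leaves in the interval are attached to it. A further inner point $z_0$ carries the remaining mass.

For every observed leaf $X_k$, retain an earlier occurrence of the shortest interval which contains $X_k$ and has occurred before time $k$, if there is one. Let $B$ consist of all other positions of intervals in $[m]$. If the interval retained for $X_k$ has length $2^{-j}$ with $j<J$, then the interval of length $2^{-j-1}$ containing $X_k$ has not occurred before time $k$. The total length of the retained intervals thus has expectation at most
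\begin{equation*}
\beta\sum_{k=1}^n\Big(2^{-J}+\sum_{j=0}^{J-1}2^{-j}\big(1-\rho2^{-j-1}\big)^{k-1}\Big)\le\beta\Big(1+\frac{2J}\rho\Big)\le\frac1{16}.
\end{equation*}
Consider the following four events: this total length exceeds $1/2$; $X_1\ne z_0$; a leaf occurs before the full interval $[2^J]$; and $|B|>\alpha m$. Their probabilities are at most $1/8$, $1/8$, $\beta/\rho\le1/48$ and $1/16$, respectively. If none of them occurs, then $G_t(B)=0$, all observed leaves lie in retained intervals, and at least half of the leaves are not covered. So $M_t(B)\ge\beta/2\ge\alpha/(3072J^2)$.

\medskip
(iii) Let $\lambda=\ln(1/\alpha)$ and let $\pi$ be uniform on $\lceil m/\lambda\rceil$ points at mutual distance $2$. Let $B$ be the set of positions of the points which occur exactly once among $X_1,\dots,X_m$. Then $GT_t(B)=|B|/m\to e^{-\lambda}=\alpha$. The missing mass is the mass of the points which occur at most once, and it tends to $(1+\lambda)e^{-\lambda}=\alpha\ln(e/\alpha)$.
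\end{proof}

\begin{proof}[Proof of Theorem \ref{low}]
Apply Proposition \ref{ex} (i) with $\gamma=\alpha/(100K)^2$, take $\delta=1/4$ and let $n\to\infty$. This gives $p\ge\sqrt{\alpha\gamma}/50-K\gamma=\alpha/(10^4K)$.

Now let $\tau\ge(24K)^2$, $n=N\tau$, $\lambda=\frac12\ln\tau$ and $T=\lfloor\alpha n\sqrt\tau\rfloor$. We use the space from the proof of Proposition \ref{ex} (i) and construct a random word of $N$ blocks, each of length $\tau$. The blocks receive iid labels. For each $j\in[T]$ the labels $(\mathrm{leaf},j)$, $(\mathrm{long},j)$ and $(\mathrm{short},j)$ have probabilities $\lambda/N$, $1/N$ and $\tau/N$. These probabilities add up to at most $2\alpha\tau^{5/2}\le1/2$, and with the remaining probability a block has no label. The blocks are filled in order as follows.
\begin{itemize}
\item A block labeled $(\mathrm{leaf},j)$ consists of $\tau$ copies of $y_j$.
\item A block labeled $(\mathrm{long},j)$ consists of $\tau$ copies of $z_j$, provided that $z_j$ has already occurred in the word.
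\item A block labeled $(\mathrm{short},j)$ has $z_j$ at one uniformly random position and $z_0$ elsewhere, provided that $z_j$ has not yet occurred in the word.
\item In all other cases the block consists of $\tau$ copies of $z_0$.
\end{itemize}
Whatever the earlier blocks are, each entry of a block has the same conditional law $\pi$, with $\pi(y_j)=\lambda/N$ and $\pi(z_j)=1/N$ for $j\in[T]$. Concatenate independent copies of the word and shift by a uniformly random phase in $\{0,\dots,n-1\}$. The resulting process is stationary. It has $\varphi(\tau)=0$, because $X_k$ lies in a later block than $X_1,\dots,X_{k-\tau}$. With probability $1/n$ the phase is zero and the sample path is one word. We condition on this event and let $N\to\infty$.

Call $j$ absent if neither $(\mathrm{leaf},j)$ nor $(\mathrm{long},j)$ occurs, and let $N_0$ be the number of absent $j$. In probability $N_0/T\to e^{-\lambda-1}$, so $N_0/n\to\alpha/e$. Let $B$ consist of the positions in $[m]$ of the $z_j$ with absent $j$. Each of these points occurs at most once. With probability tending to one, therefore,
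\begin{equation*}
|B|\le N_0\le\alpha m\qquad\text{and}\qquad M_t(B)\ge\frac{N_0\lambda}N\ge\frac{\alpha\tau\lambda}3.
\end{equation*}

Inner points after the first unlabeled block do not contribute to $G_t(B)$, and the index of that block has mean at most $2$. If the $r$-th block has the label $(\mathrm{leaf},j)$, then $j$ is not absent. Such a block does not contribute if $(\mathrm{short},j)$ occurs among the first $r-2$ labels. Hence
\begin{equation*}
\E[mG_t(B)]\le2\tau+\tau T\frac\lambda N\sum_{r=1}^N\Big(1-\frac\tau N\Big)^{\max\{r-2,0\}}\le2\tau+T\lambda\Big(1+\frac\tau N\Big).
\end{equation*}
By Markov's inequality $G_t(B)\le4\alpha\lambda\sqrt\tau$ with probability at least $3/4-o(1)$, and then $KG_t(B)\le\alpha\tau\lambda/6$.

Removing the conditioning, for large $N$ there is with probability at least $1/(2n)$ a set $B$ with $|B|\le\alpha m$ and $M_t(B)-KG_t(B)\ge\alpha\tau\lambda/6$. Take $\delta=1/(3n)$ in the definition of admissibility. Since $\ln(3/\delta)/m\to0$, we obtain $p\ge\alpha\tau\ln(\tau)/12$.

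For the last assertion use this bound when $\tau\ge(24K)^2$, the first bound when $\tau<(24K)^2$, and the admissibility of $\Lambda\alpha$.
\end{proof}

\end{document}
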